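\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Rz}{\mathcal{R}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumptions}
\numberwithin{equation}{section}

\title[Order two is the limit]{Order two is the limit for uniform approximation of the fractional Dirichlet problem by deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
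\subjclass[2020]{Primary: 35R11, Secondary: 68T07, 41A46, 31B30}
\keywords{Deep Neural Networks, Fractional Laplacian, Curse of Dimensionality, Lower Bounds}

\begin{document}

\begin{abstract}
Deep neural networks can approximate solutions of Dirichlet problems for the Laplacian with a number of parameters that is polynomial in the dimension $d$. Valenzuela \cite{Val} extended this program to $(-\Delta)^{\alpha/2}$ with $\alpha\in(1,2)$. We ask how far the order $\alpha$ can be raised. We work with zero exterior data, on domains that satisfy a two-sided ball condition of inverse polynomial radius, and we assume that the source and the distance function have networks of polynomial size.

\medskip

For the uniform norm the answer is $\alpha=2$. Polynomial size suffices for all $\alpha\le 2$. For every $\alpha>2$ we construct smooth connected domains and polynomial sources for which a relative error of $1/10$ requires $e^{cd}$ parameters, whatever the depth and the weights of the ReLU network. This holds in $L^\infty$ and in $L^q$ for all large $q$. On convex domains we prove the same lower bound for $\alpha=8$ and large $q$, and for each $q>2$ when $\alpha$ is a large even integer. The case $q\le2$, $\alpha>2$ is left open.
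\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
Deep neural networks (DNNs) approximate a family of functions on $\R^d$ without the \emph{curse of dimensionality} if an accuracy $\epsilon$ can be reached with a number of parameters that is polynomial in $d$ and $1/\epsilon$. Grohs and Herrmann \cite{GH} proved that this property passes from the data to the solution of the Poisson equation in a convex domain, with the error measured in $L^2$. Beznea, C\^impean, Lupa\c{s}cu-Stamate, Popescu and Zarnescu \cite{BCLPZ} reached the uniform norm under an exterior ball condition, and Kleinberg and Kruse \cite{KK} treated drift and killing. Valenzuela \cite{Val} considered $(-\Delta)^{\alpha/2}$ with $\alpha\in(1,2)$ and errors in $L^q$ for suitable $q<2$, using the walk on spheres of Kyprianou, Osojnik and Shardlow \cite{KOS}.

\medskip

In \cite{Val} the order of the equation is a continuous parameter, so one can ask for which orders such a theorem is true. All the proofs above sample a Markov process, and $-(-\Delta)^{\alpha/2}$ generates none if $\alpha>2$. This does not yet decide the question. The Dirichlet problem is still well posed, the Green function of a ball is still explicit and positive \cite{AJS,DG}, and a DNN need not come from a Monte Carlo method. We show that for the uniform norm, and for $L^q$ with $q$ large, the conclusion itself fails as soon as $\alpha>2$.

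\subsection{Setting}
Let $\alpha>0$ and $d\ge 2$, and let $D$ be a domain contained in the open unit ball $\BB$ of $\R^d$. We study
\begin{equation}\label{eq:P}
\left\{\begin{aligned}
(-\Delta)^{\alpha/2}u&=f &&\text{in } D,\\
u&=0 &&\text{in } D^c .
\end{aligned}\right.
\end{equation}
With the unitary Fourier transform, put
\[
\langle u,v\rangle=\int_{\R^d}|\xi|^\alpha\,\widehat u\,\overline{\widehat v}\,d\xi,\qquad \|u\|=\langle u,u\rangle^{1/2},
\]
and let $\HH(D)$ be the completion of $C_c^\infty(D)$ in this norm. The solution of \eqref{eq:P} is the unique $u\in\HH(D)$ such that $\langle u,\varphi\rangle=\int f\varphi$ for all $\varphi\in C_c^\infty(D)$. For $\alpha\le2$ it is given by the usual stochastic representation. We write $\|\cdot\|_{q,D}$ for the norm of $L^q(D,dx/|D|)$.

\medskip

As in \cite{Val}, a DNN $\Phi$ is a finite sequence of affine maps $\R^{k_{i-1}}\to\R^{k_i}$. Its realization $\Rz(\Phi)$ is their composition, with the ReLU function $t\mapsto t_+$ applied to each coordinate between consecutive maps. Its number of parameters is $\Pa(\Phi)=\sum_i k_i(k_{i-1}+1)$. The depth and the real weights are unrestricted.

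\begin{ass}\label{ass:data}
Let $B\ge1$. We call $(D,f)$ \emph{$B$-admissible} if the following hold.
\begin{enumerate}
\item[(D1)] $D\subset\BB$ is open and connected. Both $\overline D$ and $D^c$ are unions of closed balls of radius $(Bd^B)^{-1}$.
\item[(D2)] For every $\delta\in(0,1)$ there is a DNN $\Phi_{\dist}$ with
\[
\sup_{\R^d}|\Rz(\Phi_{\dist})-\dist(\cdot,D^c)|\le\delta,\qquad \Pa(\Phi_{\dist})\le Bd^B\lceil\log\delta^{-1}\rceil^B .
\]
\item[(F1)] $f\in C^\infty(\overline\BB)$, $|f|\le1$ and $|\nabla f|\le1$.
\item[(F2)] For every $\delta\in(0,1)$ there is a DNN $\Phi_f$ with $1$-Lipschitz realization such that
\[
\sup_{\BB}|\Rz(\Phi_f)-f|\le\delta,\qquad \Pa(\Phi_f)\le Bd^B\delta^{-B}.
\]
\end{enumerate}
\end{ass}

These are the hypotheses of \cite{Val} on the distance function and on the source, made stronger. We bound all the parameters instead of the widths, we approximate the distance on the whole space, and we add (D1). Stronger hypotheses make a lower bound stronger.

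\begin{thm}\label{Main}
Let $\alpha>0$, and let $u$ denote the solution of \eqref{eq:P}.
\begin{enumerate}
\item Approximation: Suppose $\alpha\le2$. For every $B\ge 1$ there are $\widehat B,\eta>0$ such that, for all $d\ge2$, all $B$-admissible $(D,f)$ and all $\epsilon\in(0,1)$, some DNN $\Psi$ satisfies
\[
\|u-\Rz(\Psi)\|_{\infty,D}\le\epsilon,\qquad \Pa(\Psi)\le\widehat B d^\eta\epsilon^{-\eta}.
\]
\item Lower bound: Suppose $\alpha>2$. There are $B,c,d_0>0$ and $q_0<\infty$, depending only on $\alpha$, with the following property. For every $d\ge d_0$ and $q\in[q_0,\infty]$ there is a $B$-admissible pair $(D,f)$ in dimension $d$ such that $\|u\|_{q,D}=1$ and, for every DNN $\Psi$,
\begin{equation}\label{eq:curse}
\|u-\Rz(\Psi)\|_{q,D}\le\frac1{10}\quad\Longrightarrow\quad \Pa(\Psi)\ge e^{cd}.
\end{equation}
The domain $D$ has $C^\infty$ boundary and $f$ is a harmonic polynomial.
\end{enumerate}
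\end{thm}

Convexity does not restore the result for all orders, and no exponent $q>2$ does either.

\begin{thm}\label{Main2}
Suppose that either
\begin{enumerate}
\item[(i)] $\alpha=8$ and $q_0$ is sufficiently large, or
\item[(ii)] $q_0>2$ is arbitrary and $\alpha$ is an even integer, sufficiently large in terms of $q_0$.
\end{enumerate}
Then there are $B,c,d_0>0$, depending only on $\alpha$ and $q_0$, such that for every $d\ge d_0$ and $q\in[q_0,\infty]$ there is a $B$-admissible pair $(D,f)$, with $D$ convex, for which $\|u\|_{q,D}=1$ and \eqref{eq:curse} holds.
\end{thm}

\subsection{Idea of the proof}
The main task is to build a simple domain in which a bounded source has an exponentially large solution. We remove from $\BB$ thin tubes around $O(d)$ spheres of codimension $\lceil\alpha\rceil-1$. The spheres are arranged in layers, with $A$ spheres in each layer and a gap of order $h/d$ between layers. Each tube carries a charge that cancels the solution on that tube. In high dimension a layer hardly affects the layers outside it, while its $A$ charges add up at the next layer inside. From one layer to the next, the solution is thus multiplied by a negative factor of size about
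\[
A\,h^{-b},\qquad b=\tfrac12(\lceil\alpha\rceil-\alpha)<\tfrac12 .
\]
This description is valid while $A\ll\sqrt h$, so the factor can be made large. The condition $\alpha>2$ says that the codimension is at least two, which leaves a direction in which the spheres of one layer can be placed side by side.

\medskip

The construction is rotationally symmetric in most variables. By Bochner's relation, one amplified symmetric solution gives an amplified solution for every spherical harmonic of degree $\ell$, in a dimension that is smaller by $2\ell$. We take $\ell$ proportional to $d$. Some of these harmonics need exponentially large networks. The corresponding source is admissible because it is exponentially small. For Theorem \ref{Main2} the tubes are replaced by a mode of a flat slab, which comes from a complex zero of a Hankel determinant.

\subsection{Discussion}
\begin{enumerate}
\item The contribution of this paper is the lower bounds. We know of no earlier lower bound for DNNs that depends on the order in \eqref{eq:P}. Part (1) of Theorem \ref{Main} is in the spirit of \cite{BCLPZ,Val}. We include its short proof so that both halves are established for the same class of data.

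\item In a fixed dimension, equations of higher order can have unbounded solutions in rough domains. See Maz'ya and Nazarov \cite{MN}, and the problems posed by Maz'ya in \cite{Maz}. The work closest to Section \ref{Sect:5} is that of Li \cite{Li}, who obtains unbounded solutions for integer powers of $-\Delta$ from a construction on a sequence of shrinking scales. The idea of compounding a failure of the maximum principle over many stages is therefore not ours. What we need is a quantitative version as $d\to\infty$. It must work for real orders arbitrarily close to $2$, and it must fit a number of stages proportional to $d$ into a domain with no feature smaller than $d^{-C}$.

\item The use of the VC dimension and pseudo-dimension for lower bounds in approximation is due to Maiorov and Ratsaby \cite{MR} and, for DNNs, to Yarotsky \cite{Yar}; see also \cite{AFGM}. The determinants of Section \ref{Sect:6} are those of the kissing polynomials \cite{BCD}. We locate their zeros for large order by an argument of Lee--Yang type.

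\item The bound in \cite{Val} uses Lebesgue measure and has a factor $|D|^\eta$. A dilation by a factor $O(\sqrt d)$ gives our domains volume one, and the two norms then agree. So powers of $|D|$ and of the diameter do not repair the estimate.

\item Our method does not reach $q\le2$. For $\alpha\geq 2$ the Poincar\'e inequality gives $\|u\|_{2,D}\le\|f\|_{2,D}$, so no amplification occurs in that range. Whether polynomial size suffices for $\alpha>2$ and $q\le 2$ remains open. We have not found the smallest $q_0$ for a given $\alpha$, nor the critical order for convex domains.
\end{enumerate}

\section{Preliminaries}\label{Sect:2}

\subsection{Notation}
\begin{itemize}
\item The letters $C,c$ denote positive constants that depend only on $\alpha$, unless we say otherwise. We write $a\asymp a'$ if $ca\le a'\le Ca$.
\item $\|\cdot\|_{L^p}$ is the Lebesgue norm on the whole space. The space $L^q(\Sp)$ refers to the uniform probability measure on the unit sphere $\Sp=\Sp^{n-1}$.
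\item A function of $X=(z,x)\in\R^N\times\R^k$ is \emph{axial} if it depends only on $r=|z|$ and $x$. We identify it with a function of $(r,x)$. For $\Omega\subset[0,\infty)\times\R^k$ we put
\[
\Omega^{(N)}=\{(z,x)\in\R^N\times\R^k:(|z|,x)\in\Omega\}.
\]
\end{itemize}

\subsection{The fractional Laplacian of arbitrary order}
We use two published results.

\begin{thm}[{\cite[Theorem 1.4 and Corollary 4.1]{AJS}, \cite{DG}, \cite[Theorem 3]{DKK}}]\label{thm:ball}
Let $2<\alpha<d$ and $Q=(1-|X|^2)(1-|X'|^2)$. For smooth $f$, the solution of \eqref{eq:P} in $\BB$ is $\int_\BB G(\cdot,X')f(X')\,dX'$, where
\[
G(X,X')=\frac{\Gamma(d/2)}{2^\alpha\pi^{d/2}\Gamma(\alpha/2)^2}\,|X-X'|^{\alpha-d}\int_0^{Q/|X-X'|^2}\frac{t^{\alpha/2-1}}{(1+t)^{d/2}}\,dt .
\]
For $f\equiv1$ the solution is
\[
U_0(X)=\kappa\,(1-|X|^2)_+^{\alpha/2},\qquad \kappa=\frac{\Gamma(d/2)}{2^\alpha\Gamma(1+\alpha/2)\Gamma((d+\alpha)/2)}\asymp d^{-\alpha/2}.
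\]
\end{thm}

\begin{thm}[Grubb \cite{Gru}]\label{thm:grubb}
If $D$ is bounded with $C^\infty$ boundary and $f\in C^\infty(\overline D)$, then the solution of \eqref{eq:P} is bounded, for every $\alpha>0$.
\end{thm}

Writing the integral in $G$ as $\int_0^\infty-\int_{Q/|X-X'|^2}^\infty$, we get
\begin{equation}\label{eq:GH}
G=c_d\big(|X-X'|^{\alpha-d}-H\big),\qquad c_d=\frac{\Gamma((d-\alpha)/2)}{2^\alpha\pi^{d/2}\Gamma(\alpha/2)},
\end{equation}
where $c_d|X|^{\alpha-d}$ is the Riesz kernel and
\[
H=\frac{\Gamma(d/2)\,Q^{\alpha/2}}{\Gamma(\alpha/2)\Gamma((d-\alpha)/2)}\int_1^\infty\frac{t^{\alpha/2-1}\,dt}{(|X-X'|^2+Qt)^{d/2}} .
\]
Let $|X|,|X'|\le1/4$ and let $d$ be large. Then $Q\ge(15/16)^2$, so each derivative $\partial^iH$ of order $i$ along unit vectors is at most $C_id^{C_i}(16/15)^d$ in absolute value. Since $|X-X'|\le1/2$, it follows that
\begin{equation}\label{eq:H}
|\partial^iH|\le C_i\,(3/4)^d\,|X-X'|^{\alpha-d},\qquad i\ge0 .
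\end{equation}

We also need the moment inequality. For $0<\beta<m$ with $m$ an integer, $1\le p\le\infty$ and $\psi\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:moment}
\|(-\Delta)^\beta\psi\|_{L^p}\le C_{\beta,m}\|\psi\|_{L^p}^{1-\beta/m}\|\Delta^m\psi\|_{L^p}^{\beta/m}.
\end{equation}
The constant does not depend on $d$ or $p$. Indeed, $(-\Delta)^\beta=c_{\beta,m}\int_0^\infty(I-e^{t\Delta})^mt^{-1-\beta}dt$, and $\|(I-e^{t\Delta})^m\psi\|_{L^p}\le\min\{2^m\|\psi\|_{L^p},t^m\|\Delta^m\psi\|_{L^p}\}$.

\subsection{Change of dimension}
\begin{lem}\label{lem:bochner}
Let $Y\ne0$ be a real homogeneous harmonic polynomial of degree $\ell$ on $\R^n$, and let $N=n+2\ell$. Let $\Omega\subset[0,\infty)\times\R^k$ be bounded and relatively open. Let $U$ solve \eqref{eq:P} in $\Omega^{(N)}$ with a bounded axial source $F$. Then $U$ is axial, and $Y(z)U(|z|,x)$ solves \eqref{eq:P} in $\Omega^{(n)}$ with source $Y(z)F(|z|,x)$.
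\end{lem}

\begin{proof}
For axial $\phi$ on $\R^{N+k}$ define $T\phi(z,x)=Y(z)\phi(|z|,x)$ on $\R^{n+k}$. Polar coordinates give $\int T\phi\,T\psi=c_Y\int\phi\psi$ for some $c_Y>0$. Bochner's relation \cite[p.~72]{Stein} states that $\widehat{T\phi}=(-i)^\ell T\widehat\phi$. Hence $\langle T\phi,T\psi\rangle=c_Y\langle\phi,\psi\rangle$, and the same holds for every Sobolev inner product. In particular $T\phi$ is a test function if and only if $\phi$ is. Moreover, the $L^2$ projection $\Pi$ onto the range of $T$ commutes with radial Fourier multipliers.

By uniqueness $U$ is axial. Averaging over rotations shows that it is a limit of axial test functions, so $TU\in\HH(\Omega^{(n)})$. Let $\varphi\in C_c^\infty(\Omega^{(n)})$. Since $\Pi$ acts on each sphere $\{|z|=r\}\times\{x\}$ separately, $\Pi\varphi=T\phi$ with $\phi\in C_c^\infty(\Omega^{(N)})$. Therefore
\[
\langle TU,\varphi\rangle=\langle TU,T\phi\rangle=c_Y\int F\phi=\int TF\,T\phi=\int TF\,\varphi. \qedhere
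\]
\end{proof}

\section{Deep Neural Networks}\label{Sect:3}

\subsection{Operations}
Consider a computation with at most $n$ inputs and steps, in which each step is an affine combination of earlier values or the ReLU of one of them. It is realized by a DNN with $O(n^3)$ parameters, because earlier values can be carried along as $t=t_+-(-t)_+$. Thus compositions, sums, maxima and minima of DNNs have polynomial cost. We use this without further comment. The next construction is that of Ben-Tal and Nemirovski \cite{BN}.

\begin{lem}\label{lem:norm}
For $n\ge 1$ and $\delta\in(0,1)$ there is a DNN, of size polynomial in $n$ and $\lceil\log\delta^{-1}\rceil$, whose realization is $1$-Lipschitz and lies between $(1-\delta)|z|$ and $|z|$ for all $z\in\R^n$.
\end{lem}

\begin{proof}
Let $n=2$. Take the absolute values of both coordinates. Then, for $i=1,\dots,I$, rotate by $-\pi/2^{i+1}$ and take the absolute value of the second coordinate. These maps are $1$-Lipschitz and preserve $|z|$. The final point has polar angle in $[0,\pi/2^{I+1}]$, and we output its first coordinate. For general $n$, iterate the identity $|z|=|(|(z_1,\dots,z_{n-1})|,z_n)|$ with relative accuracy $\delta/n$.
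\end{proof}

\begin{lem}\label{lem:lip}
Let $\phi$ be $L$-Lipschitz on a subset of $[-1,1]^m$ and let $\delta>0$. Some DNN with at most $C_m(1+L/\delta)^{C_m}$ parameters has a $\sqrt m L$-Lipschitz realization that is within $\delta$ of $\phi$ on that subset.
\end{lem}

\begin{proof}
Take $\min_p\{\phi(p)+L|y-p|_1\}$, where $p$ runs over a $\delta/(2L)$-net of the subset in the $\ell^1$ norm.
\end{proof}

\subsection{A harmonic polynomial that needs a large network}
We use two facts about the pseudo-dimension. The realizations of one ReLU architecture with $P$ parameters and one output have pseudo-dimension $O(P^2)$ (\cite{GJ}, \cite[Chapters 8 and 14]{AB}). If a class of $[0,1]$-valued functions on a probability space has pseudo-dimension at most $v$, then its $\varepsilon$-separated subsets in $L^1$ have at most $e(v+1)(2e/\varepsilon)^v$ elements \cite{Hau}.

We also recall that a homogeneous polynomial $Y$ of degree $j$ on $\R^n$ satisfies
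\begin{equation}\label{eq:nik}
\|Y\|_{L^\infty(\Sp)}\le\binom{n+j-1}{j}^{1/2}\|Y\|_{L^2(\Sp)} .
\end{equation}
This holds because the reproducing kernel of a rotation invariant space is equal, on the diagonal, to the dimension of the space.

\begin{lem}\label{lem:hard}
There is an absolute constant $c>0$ with the following property. Let $n$ be large, $1\le\ell\le n/20$, $M=2^{\ell-1}$ and $q\in[2,\infty]$. There are unit vectors $a_1,\dots,a_M\in\R^n$ with last coordinate zero, and a harmonic polynomial
\begin{equation}\label{eq:Y}
Y(z)=\sum_{j=1}^M c_j\Re(a_j\cdot z+iz_n)^\ell,\qquad |c_j|\le2,\qquad \|Y\|_{L^\infty(\Sp)}=1,
\end{equation}
such that $\|Y-\Rz(\Psi)\|_{L^q(\Sp)}\ge\frac19\|Y\|_{L^q(\Sp)}$ whenever $\Pa(\Psi)\le c\,2^{\ell/2}n^{-3/2}$.
\end{lem}

\begin{proof}
Choose the first $n-1$ coordinates of each $a_j$ as independent signs divided by $\sqrt{n-1}$. Since $M^2e^{-(n-1)/8}<1$, Hoeffding's inequality gives a choice with $|a_j\cdot a_{j'}|\le1/2$ for $j\ne j'$. The polynomials $Y_j=\Re(a_j\cdot z+iz_n)^\ell$ are harmonic, and $Y_j(a_{j'})=(a_j\cdot a_{j'})^\ell$. Evaluating at the points $a_j$, we find
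\[
\Big\|\sum_j c_jY_j\Big\|_{L^\infty(\Sp)}\ge\tfrac12\max_j|c_j| .
\]
So the span $V$ of the $Y_j$ has dimension $M$. By homogeneity it is enough to find a nonzero $Y\in V$ with the stated distance from networks.

Let first $q\le2n^2$. Suppose that each element of the unit ball of $V\subset L^q(\Sp)$ is within $1/8$ of a DNN with at most $P$ parameters. By a volume comparison, this ball contains $2^M$ points at mutual distance at least $1/2$. By \eqref{eq:nik} these functions are bounded by $2^n$. Truncate their approximating networks at $\pm2^n$, which increases neither the errors nor the pseudo-dimension. The truncations are $1/4$-separated in $L^q$. After their range is rescaled to $[0,1]$, they are $2^{-(n+3)q}$-separated in $L^1$. There are at most $2^P$ architectures, so the two facts above give
\[
M\le CP^2qn\le 2CP^2n^3
\]
with an absolute constant $C$. This is false for $P\le c\,2^{\ell/2}n^{-3/2}$ and $c$ small. The lemma follows in this case, with $1/8$ in place of $1/9$.

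For $q>2n^2$ take the polynomial $Y$ found for the exponent $2n^2$. Applying \eqref{eq:nik} to $Y^{n^2}$ gives
\[
\|Y\|_{L^\infty(\Sp)}\le n^{3/(2n)}\|Y\|_{L^{2n^2}(\Sp)}\le\tfrac98\|Y\|_{L^{2n^2}(\Sp)}
\]
for large $n$. We conclude by the monotonicity of the norms.
\end{proof}

\section{From large solutions to large networks}\label{Sect:4}

Both lower bounds will follow from the existence of the objects described next.

\begin{ass}\label{ass:amp}
Let $\alpha>0$, $k\ge1$, $q_0\in[2,\infty)$, $c_0>0$ and $B_0\ge1$. For every large $N$ there are a relatively open set $\Omega_N\subset\{(r,x)\in[0,\infty)\times\R^k:r^2+|x|^2<1\}$ and an axial function $F_N$ on the closed unit ball of $\R^{N+k}$ such that:
\begin{enumerate}
\item[(A1)] for $N/2\le n\le N$, the set $\Omega_N^{(n)}$ satisfies (D1) and (D2) with $B=B_0$;
\item[(A2)] $F_N$ satisfies (F1);
\item[(A3)] the solution $U_N$ of \eqref{eq:P} in $\Omega_N^{(N)}$ with source $F_N$ is bounded, and
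\[
\int_{\Omega_N}|U_N|^{q_0}\,r^{(1+c_0)N}\,dr\,dx\ge e^{c_0N}.
\]
\end{enumerate}
\end{ass}

\begin{prop}\label{prop:transfer}
Under Assumptions \ref{ass:amp} there are $B,c,d_0>0$ with the following property. For all $d\ge d_0$ and $q\in[q_0,\infty]$, some $B$-admissible pair $(D,f)$ satisfies $\|u\|_{q,D}=1$ and \eqref{eq:curse}. Here $D=\Omega_N^{(d-k)}$ for some $N$, and $f$ is the product of $F_N$ and a harmonic polynomial.
\end{prop}

\begin{proof}
\noindent{\bf Step 1. The solution.} Let $\varepsilon_0\le\min\{1/20,c_0/q_0\}$ be a small positive number. Put
\[
n=d-k,\qquad \ell=\lfloor\varepsilon_0n\rfloor,\qquad N=n+2\ell,\qquad D=\Omega_N^{(n)} .
\]
Take $Y$ from Lemma \ref{lem:hard} and let $\Lambda=\|YU_N\|_{q,D}$, which is finite. We have $|D|\le2^k|\Sp^{n-1}|$ and $q_0\ell+n-1\le(1+c_0)N$. Polar coordinates and (A3) therefore give
\[
\Lambda^{q_0}\ge\|YU_N\|_{q_0,D}^{q_0}\ge2^{-k}\|Y\|_{L^{q_0}(\Sp)}^{q_0}\,e^{c_0N}.
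\]
By \eqref{eq:nik}, $\|Y\|_{L^{q_0}(\Sp)}\ge(2e/\varepsilon_0)^{-\varepsilon_0n/2}$. We fix $\varepsilon_0$, depending only on $c_0$ and $q_0$, so small that $\Lambda\ge8^\ell$ for all large $d$. Set $f=YF_N/\Lambda$. By Lemma \ref{lem:bochner} the solution is $u=YU_N/\Lambda$, and $\|u\|_{q,D}=1$.

\medskip
\noindent{\bf Step 2. Admissibility.} Conditions (D1) and (D2) hold by (A1). From \eqref{eq:Y} we get $|f|\le8^{-\ell}$ and $|\nabla f|\le(2M\ell+1)8^{-\ell}\le1$, which is (F1). If $\delta\ge8^{-\ell}$, the zero network satisfies (F2). If $\delta<8^{-\ell}$, then $M\le1/\delta$. In that case write
\[
f=\frac1\Lambda\sum_{j=1}^Mc_j\,\phi(a_j\cdot z,z_n,|z|,x),\qquad \phi(y_1,y_2,r,x)=\Re(y_1+iy_2)^\ell\,F_N(r,x).
\]
The function $\phi$ has $k+3$ variables. It is $(\ell+1)$-Lipschitz on the product of the unit disc and the unit half-ball. Replace $|z|$ and $\phi$ by the networks of Lemmas \ref{lem:norm} and \ref{lem:lip}, with accuracy $\delta$. For large $d$ the error is at most $2M8^{-\ell}(\ell+2)\delta\le\delta$, and the Lipschitz constant is at most $2M8^{-\ell}(\ell+1)\sqrt{2(k+3)}\le1$. The size is polynomial in $d$ and $1/\delta$, uniformly in $q$. This proves (F2).

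\medskip
\noindent{\bf Step 3. The lower bound.} Let $\Pa(\Psi)\le c\,2^{\ell/2}n^{-3/2}$, with $c$ from Lemma \ref{lem:hard}. Fix $(r,x)\in\Omega_N$. The function $\omega\mapsto u(r\omega,x)$ is a multiple of $Y$. Every multiple of $\omega\mapsto\Rz(\Psi)(r\omega,x)$ is realized by a DNN with at most $\Pa(\Psi)$ parameters. Hence
\[
\|u(r\,\cdot,x)-\Rz(\Psi)(r\,\cdot,x)\|_{L^q(\Sp)}\ge\tfrac19\|u(r\,\cdot,x)\|_{L^q(\Sp)} .
\]
Taking the norm in $L^q(\Omega_N,r^{n-1}dr\,dx)$ gives $\|u-\Rz(\Psi)\|_{q,D}\ge1/9$. Since $\ell=\lfloor\varepsilon_0(d-k)\rfloor$, this proves \eqref{eq:curse} for large $d$.
\end{proof}

\section{Large solutions of the Fractional Dirichlet problem: the case of smooth domains}\label{Sect:5}

\begin{prop}\label{prop:smooth}
Let $\alpha>2$. Assumptions \ref{ass:amp} hold with $k=\lceil\alpha\rceil-2$, $c_0=1/2$, $F_N\equiv1$, and some $q_0,B_0$ that depend only on $\alpha$. The domains $\Omega_N^{(n)}$ have $C^\infty$ boundary.
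\end{prop}

\subsection{A chain of almost orthogonal subspaces}
The growth comes from the following lemma. The projections of the given vector $v_*$ decay like $\tau^j$ along the chain, but the components $v_j$ decay much more slowly.

\begin{lem}\label{lem:chain}
Let $K\ge1$, $\lambda\ge105K^2$, $0<\tau\le\lambda^{-2}$ and $\lambda_1,\dots,\lambda_J\ge\lambda$. Let $E_0,\dots,E_J$ be closed subspaces of a real Hilbert space, let $e_j\in E_j$ be unit vectors, and let $v_*$ be a vector. Assume that all unit vectors $v\in E_j$ and $v'\in E_i$ satisfy
\begin{enumerate}
\item[(a)] $|\langle v,v'\rangle|\le K\lambda\tau^{|i-j|}$ if $i\ne j$;
\item[(b)] $|\langle v,v'\rangle-\lambda_j\tau\langle v,e_j\rangle\langle v',e_i\rangle|\le\lambda\tau/10$ if $i=j-1$;
\item[(c)] $|\langle v_*,v\rangle|\le K\tau^j$, and $|\langle v_*-e_0,v\rangle|\le1/10$ if $j=0$.
\end{enumerate}
If $v_j\in E_j$ and $v_*-\sum_jv_j$ is orthogonal to every $E_j$, then
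\[
|\langle v_J,e_J\rangle|\ge\tfrac34\,(2\lambda\tau/3)^J .
\]
\end{lem}

\begin{proof}
Let $P_j$ be the orthogonal projection onto $E_j$, and let $w_j=\tau^{-j}v_j$. Then
\begin{equation}\label{eq:rec}
w_j=\tau^{-j}P_jv_*-\sum_{i\ne j}\tau^{i-j}P_jw_i .
\end{equation}
For $-1\le j\le J$ put
\[
S_j=\lambda^{-1}+\sum_{i\le j}\|w_i\|,\qquad R_j=\sum_{i>j}\tau^{2(i-j)}\|w_i\| .
\]
By (a) and (c), $\|w_j\|\le K\lambda(S_{j-1}+R_j)$.

We show by downward induction that $R_j\le\tau S_j$. This is clear for $j=J$. Suppose it holds for some $j\ge0$. Since $K\lambda\tau\le1/8$, we get $\|w_j\|\le2K\lambda S_{j-1}$, and so $S_j\le3K\lambda S_{j-1}$. Then
\[
R_{j-1}=\tau^2(\|w_j\|+R_j)\le2\tau^2S_j\le\tau S_{j-1},
\]
which completes the induction. As a consequence,
\begin{equation}\label{eq:back}
K\lambda R_j\le3K^2\lambda^2\tau S_{j-1}\le3K^2S_{j-1},\qquad 0\le j\le J.
\end{equation}

Now let $t_j=|\langle w_j,e_j\rangle|$. We show by upward induction that
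\begin{equation}\label{eq:cone}
\|w_j\|\le2t_j,\qquad S_{j-1}\le5t_j/\lambda .
\end{equation}
By \eqref{eq:rec}, (c) and \eqref{eq:back}, $\|w_0-e_0\|\le1/10+3K^2/\lambda\le1/4$. So $t_0\ge3/4$, and \eqref{eq:cone} holds for $j=0$. Suppose it holds for $j-1$. Then $S_{j-1}\le3t_{j-1}$, and
\begin{align*}
\big\|w_j+\lambda_j\langle w_{j-1},e_{j-1}\rangle e_j\big\|
&\le\tfrac{\lambda}{10}\|w_{j-1}\|+K\lambda S_{j-2}+K\lambda R_j\\
&\le\big(\tfrac\lambda5+5K+9K^2\big)t_{j-1}\le\tfrac\lambda3\,t_{j-1}.
\end{align*}
Hence $t_j\ge\frac23\lambda_jt_{j-1}$ and $\|w_j\|\le\frac43\lambda_jt_{j-1}$. This gives \eqref{eq:cone} for $j$. It also gives $t_J\ge\frac34(2\lambda/3)^J$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:smooth}: growth of the solution}
We work in dimension $d=N+k$ and put
\[
k=\lceil\alpha\rceil-2\ge1,\quad m=\lceil\alpha\rceil,\quad b=\frac{\lceil\alpha\rceil-\alpha}2\in\Big[0,\frac12\Big),\quad \theta=\frac{d-\alpha}{2}=\frac N2-1+b .
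\]
The construction has two parameters $L,h\ge10$, which will be fixed in this order, and we set $A=\lfloor h^{(1+2b)/4}\rfloor$. The constants $C,c$ do not depend on $L$ or $h$. We always assume that $N$ is large in terms of $\alpha$, $L$ and $h$.

\medskip
\noindent{\bf Step 1. The domain.} Let $J=\lfloor N/h\rfloor$. For $0\le j\le J$ and $1\le a\le A$ define
\[
r_j=\tfrac15e^{-jh/N}\in[e^{-3},\tfrac15],\qquad p_{j,a}=r_j\Big(1,\frac{aL}N,0,\dots,0\Big)\in(0,\infty)\times\R^k .
\]
The points with a given $j$ form the $j$-th \emph{layer}. Near $p=p_{j,a}$ we use the coordinates $y=(y_0,\dots,y_k)$ defined by $(r,x)=p+r_jy/N$. Let $\rho=N^{-8m-2}$, and let $\Omega_N$ be the unit half-ball with all the balls $\{|y|\le\rho\}$ removed. Thus
\[
\Omega_N^{(N)}=\BB\setminus\bigcup_pT_p,
\]
where $T_p=\{|y|\le\rho\}$ is a closed tube around the sphere $\Sigma_p=\{y=0\}$. The larger tubes $\{|y|\le1\}$ lie in $\{|X|\le1/4\}$, and their mutual distances are at least $c/N$.

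Fix $\chi\in C_c^\infty(\{|y|<1\})$ with $\chi=1$ on $\{|y|\le1/2\}$. Let $\chi_p$ be the corresponding axial function on $\R^d$. Put
\begin{equation}\label{eq:gamma}
V_j=|\Sp^{N-1}|\,r_j^{N-1}\Big(\frac{r_j}N\Big)^{k+1},\qquad \gamma_j^2=V_j\Big(\frac N{r_j}\Big)^\alpha=|\Sp^{N-1}|\,N^{1-2b}\,r_j^{2\theta}.
\end{equation}
For axial functions supported in $\{|y|\le1\}$, Lebesgue measure is comparable to $V_j\,dy$, and
\begin{equation}\label{eq:lap}
\Delta=\Big(\frac N{r_j}\Big)^2\Big(\Delta_y+\frac{N-1}{N+y_0}\,\partial_{y_0}\Big).
\end{equation}

\medskip
\noindent{\bf Step 2. Charges on one tube.} Let $E_p$ be the closed space of axial $v\in\HH(\BB)$ such that $\langle v,\varphi\rangle=0$ for all $\varphi\in C_c^\infty(\BB\setminus T_p)$. For $v\in E_p$, with $p$ in layer $j$, and for smooth $\psi=\psi(y)$, define
\[
\mu_v(\psi)=\gamma_j^{-1}\langle v,\chi_p\psi\rangle,\qquad \mm(v)=\mu_v(1).
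\]
Then $\mu_v$ is a distribution supported in $\{|y|\le\rho\}$. We claim that it is close to a point mass:
\begin{equation}\label{eq:point}
|\mm(v)|\le C\|v\|,\qquad |\mu_v(\psi)-\mm(v)\psi(0)|\le C\rho^{1/2}\|v\|\,\|\psi\|_{C^{2m}(|y|\le4\rho)} .
\end{equation}
By \eqref{eq:lap} and by \eqref{eq:moment} in $L^2$ with $\beta=\alpha/4$, we have $\|\chi_p\|\le C\gamma_j$. This is the first bound. For the second, let $\psi$ have norm one in $C^{2m}(|y|\le4\rho)$, and put $\psi_\rho=(\psi-\psi(0))\chi(y/4\rho)$. Its derivatives of order $i\le2m$ are bounded by $C\rho^{1-i}$, and its support has volume at most $CV_j\rho^{k+1}$. The same two formulas give
\[
\|\psi_\rho\|\le C\gamma_j\,\rho^{1+(k+1-\alpha)/2}=C\gamma_j\,\rho^{1/2+b}.
\]
Since $\mu_v(\psi)-\mm(v)\psi(0)=\gamma_j^{-1}\langle v,\psi_\rho\rangle$, the claim follows.

\medskip
\noindent{\bf Step 3. The energy of two spheres.} Let $p=p_{j,a}$ and $p'=p_{j',a'}$. Let $\kk(p,p')$ be the mean of $\gamma_j\gamma_{j'}c_d|X-X'|^{-2\theta}$ over $\Sigma_p\times\Sigma_{p'}$. Define $t\ge0$ by
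\[
2\sinh(t/2)=|p-p'|/\sqrt{r_jr_{j'}} .
\]
If $X\in\Sigma_p$ and $X'\in\Sigma_{p'}$ have directions $\omega,\omega'\in\Sp^{N-1}$, then $|X-X'|^2=r_jr_{j'}e^t|\omega-e^{-t}\omega'|^2$. By a classical formula, the mean of $|\omega-e^{-t}\omega'|^{-2\theta}$ is ${}_2F_1(\theta,\theta-\frac N2+1;\frac N2;e^{-2t})$. Euler's integral writes this as
\[
\Theta(t)=\E\big[(1-e^{-2t}Z)^{-b}\big],\qquad Z\sim\operatorname{Beta}(\theta,1-b).
\]
The case $t=0$ follows by monotone convergence. Using \eqref{eq:GH} and \eqref{eq:gamma}, we obtain
\[
\kk(p,p')=\beta_N\,e^{-\theta t}\,\Theta(t),\qquad \beta_N=c_d|\Sp^{N-1}|N^{1-2b}\asymp\frac{\Gamma(\theta)}{\Gamma(N/2)}N^{1-2b}\asymp N^{-b}.
\]
The function $\Theta$ is nonincreasing, and $t^b\Theta(t)$ is nondecreasing. Since $b<1/2$, a Beta integral gives $\Theta(0)\asymp N^b$. Since $\E Z\ge1-2/N$, Jensen's inequality gives $\Theta(t)\ge(2t+2/N)^{-b}$. Put
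\[
\tau=e^{-\theta h/N},\qquad s=\beta_N\Theta(h/N).
\]
Then
\begin{equation}\label{eq:taus}
\tau\le e^{-h/3},\qquad ch^{-b}\le s\le C,\qquad \gamma_j=\gamma_0\tau^j .
\end{equation}
We claim that
\begin{align}
\kk(p,p')&\le Ce^{-L|a-a'|/3} &&\text{if } j=j',\label{eq:k1}\\
\kk(p,p')&\le s\,\tau^{|j-j'|} &&\text{if } j\ne j',\label{eq:k2}\\
\kk(p,p')&\ge(1-L^2A^2/h)\,s\,\tau &&\text{if } |j-j'|=1.\label{eq:k3}
\end{align}
Note that $t$ depends on $j,j'$ only through $j-j'$. If $j=j'$, then $Nt\to L|a-a'|$ as $N\to\infty$, which gives \eqref{eq:k1}. The inequality $|p-p'|\ge|r_j-r_{j'}|$ gives $t\ge|j-j'|h/N$, and hence \eqref{eq:k2}. If $|j-j'|=1$, then $Nt\to(h^2+L^2(a-a')^2)^{1/2}$, so $Nt\le h+L^2A^2/(2h)$ for large $N$. In that case
\[
e^{-\theta t}\ge\tau e^{-L^2A^2/(4h)},\qquad \Theta(t)\ge\Theta(h/N)\big(1+L^2A^2/(2h^2)\big)^{-1},
\]
and \eqref{eq:k3} follows.

\medskip
\noindent{\bf Step 4. The interaction of two tubes.} We claim that for $p\ne p'$, $v\in E_p$ and $v'\in E_{p'}$,
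\begin{equation}\label{eq:inter}
\big|\langle v,v'\rangle-\kk(p,p')\,\mm(v)\,\mm(v')\big|\le\frac CN\,\kk(p,p')\,\|v\|\,\|v'\| .
\end{equation}
The distributions $\nu=\langle v,\cdot\rangle$ and $\nu'=\langle v',\cdot\rangle$ on $\BB$ have disjoint compact supports. Extended by zero, they belong to $H^{-\alpha/2}(\R^d)$. Mollifying them and using Theorem \ref{thm:ball}, we get $\langle v,v'\rangle=(\nu\otimes\nu')(G)$. Both distributions are invariant under rotations of $z$. Hence
\[
\langle v,v'\rangle=(\mu_v\otimes\mu_{v'})(\overline G),
\]
where $\overline G(y,y')$ is the mean of $\gamma_j\gamma_{j'}G(X,X')$ over the directions $\omega,\omega'$.

Fix $\omega,\omega'$ and let $|y|,|y'|\le4\rho$. The point $X$ is an affine function of $y$ with Lipschitz constant at most $1/N$, and the same holds for $X'$. Also $|X-X'|\ge c/N$. So $|X-X'|^{-2\theta}$ is at most $(1+C\rho)^N\le2$ times its value at $y=y'=0$, and each of the first $4m$ derivatives in $(y,y')$ costs at most a factor $CN$. Together with \eqref{eq:GH} and \eqref{eq:H}, this gives
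\[
\|\overline G\|_{C^{4m}(|y|,|y'|\le4\rho)}\le CN^{4m}\kk(p,p'),\qquad |\overline G(0,0)-\kk(p,p')|\le C(3/4)^N\kk(p,p').
\]
Apply \eqref{eq:point} in each variable. Since $\rho^{1/2}N^{4m}=1/N$, we obtain \eqref{eq:inter}.

We also need a vector $g_p\in E_p$ with
\begin{equation}\label{eq:cap}
\mm(g_p)=1,\qquad \|g_p\|\le C .
\end{equation}
The uniform measure of mass $\gamma_j$ on $\Sigma_p$ has Riesz energy $\kk(p,p)\le C$. It therefore defines a functional of norm at most $C$ on $\HH(\BB)$. We take for $g_p$ the vector that represents this functional.

\medskip
\noindent{\bf Step 5. Layers.} By \eqref{eq:point}, \eqref{eq:k1} and \eqref{eq:inter}, we can fix $L$, depending only on $\alpha$, such that
\[
\frac12\sum_a\|v_a\|^2\le\Big\|\sum_av_a\Big\|^2\le\frac32\sum_a\|v_a\|^2\qquad\text{for } v_a\in E_{p_{j,a}} .
\]
Thus the sum $E_j=\sum_aE_{p_{j,a}}$ is direct and closed, and $v=\sum_av_a$ satisfies $\sum_a\|v_a\|\le\sqrt{2A}\,\|v\|$. Represent the total mass on $E_j$ as
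\[
\sum_a\mm(v_a)=\mathfrak c_j\langle v,e_j\rangle,\qquad e_j\in E_j,\quad \|e_j\|=1,\quad \mathfrak c_j\ge0 .
\]
By \eqref{eq:point} we have $\mathfrak c_j\le C\sqrt A$. Testing with $\sum_ag_{p_{j,a}}$ and using \eqref{eq:cap} gives $\mathfrak c_j\ge c_1\sqrt A$, with $c_1=c_1(\alpha)>0$. Put
\[
\lambda=c_1^2As,\qquad \lambda_j=s\,\mathfrak c_j\mathfrak c_{j-1}\ge\lambda .
\]
Let $v\in E_j$ and $v'\in E_i$ be unit vectors. Sum \eqref{eq:inter} over the two layers, and use \eqref{eq:k2} and \eqref{eq:k3}. We get
\begin{align}
|\langle v,v'\rangle|&\le C\lambda\tau^{|i-j|} &&(i\ne j),\label{eq:a}\\
|\langle v,v'\rangle-\lambda_j\tau\langle v,e_j\rangle\langle v',e_i\rangle|&\le C\Big(\frac{L^2A^2}h+\frac1N\Big)\lambda\tau &&(i=j-1).\label{eq:b}
\end{align}

Let $U_0$ and $\kappa$ be as in Theorem \ref{thm:ball}. In each set of local coordinates $U_0$ has $C^{2m}$ norm at most $C\kappa$. Also $|U_0(p_{0,a})-U_0(p_{0,1})|\le C\kappa LA/N$. Put
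\[
I=\gamma_0\,\mathfrak c_0\,U_0(p_{0,1})\asymp\gamma_0\kappa\sqrt A,\qquad v_*=U_0/I .
\]
For a unit vector $v\in E_j$ we have $\langle U_0,v\rangle=\gamma_j\sum_a\mu_{v_a}(U_0)$. So \eqref{eq:point} and \eqref{eq:taus} give
\begin{equation}\label{eq:c}
|\langle v_*,v\rangle|\le C\tau^j,\qquad\text{and}\qquad |\langle v_*-e_0,v\rangle|\le C\Big(\rho^{1/2}+\frac{LA}N\Big)\ \text{ if } j=0 .
\end{equation}

\medskip
\noindent{\bf Step 6. The choice of $h$.} Let $K\ge1$ bound the constants in \eqref{eq:a} and \eqref{eq:c}. It depends only on $\alpha$. By \eqref{eq:taus} and the definition of $A$,
\[
\lambda\ge c\,h^{(1-2b)/4},\qquad \frac{A^2}h\le h^{b-1/2},\qquad \tau\lambda^2\le Che^{-h/3}.
\]
Since $b<1/2$, we can fix $h$, depending only on $\alpha$, so that all the hypotheses of Lemma \ref{lem:chain} hold for large $N$.

Let $U=U_N$ solve \eqref{eq:P} in $\Omega_N^{(N)}$ with source $1$, and put $W=U_0-U$. Then $W$ is axial and orthogonal to $C_c^\infty(\Omega_N^{(N)})$. Define $W_p\in\HH(\BB)$ by $\langle W_p,\varphi\rangle=\langle W,\chi_p\varphi\rangle$. Then $W_p\in E_p$ and $W=\sum_pW_p$. Moreover $U_0-W=U$ is orthogonal to every $E_p$. Lemma \ref{lem:chain} therefore applies with $v_j=I^{-1}\sum_aW_{p_{j,a}}$. As $2\lambda/3\ge e$, it gives
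\[
\Big|\sum_a\mm(W_{p_{J,a}})\Big|\ge\tfrac34\,\mathfrak c_J\,I\,(e\tau)^J\ge cA\kappa\gamma_Je^J .
\]
So there is a point $p$ in the last layer with
\begin{equation}\label{eq:charge}
|\langle W,\chi_p\rangle|=\gamma_J|\mm(W_p)|\ge c\,\kappa\,\gamma_J^2\,e^J .
\end{equation}

\medskip
\noindent{\bf Step 7. Integral bounds.} Let $q=5h$, with conjugate exponent $q'$. By H\"older's inequality, \eqref{eq:moment}, \eqref{eq:gamma} and \eqref{eq:lap},
\[
|\langle W,\chi_p\rangle|\le\|W\|_{L^q}\|(-\Delta)^{\alpha/2}\chi_p\|_{L^{q'}}\le C\|W\|_{L^q}\,\gamma_J^2\,V_J^{-1/q}.
\]
Comparing with \eqref{eq:charge}, and recalling that $r_J\ge e^{-3}$, we find
\[
\int|W|^qr^{N-1}dr\,dx\ge(c\kappa e^J)^q\,e^{-3(N+k)}N^{-k-1}.
\]
Here $qJ\ge5N-5h$ and $\kappa\asymp N^{-\alpha/2}$, so the right side exceeds $e^{3N/2}$ for large $N$. Since $|W|\le|U|+1$, we conclude that $\int_{\Omega_N}|U|^qr^{N-1}dr\,dx\ge e^N$. The Cauchy--Schwarz inequality now gives
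\[
\int_{\Omega_N}|U|^{2q}r^{2N-2}dr\,dx\ge2^{-k}e^{2N}.
\]
The function $U$ is bounded by Theorem \ref{thm:grubb}. So (A3) holds with $q_0=10h$ and $c_0=1/2$. Condition (A2) is trivial.

\subsection{Proof of Proposition \ref{prop:smooth}: quantification of the domain}

\noindent{\bf Step 8.} It remains to check (A1). Let $D=\Omega_N^{(n)}$ with $N/2\le n\le N$. The set $\Omega_N$ is a half-ball of dimension $k+1\ge2$ with $O(N)$ disjoint closed balls removed. These balls stay away from the boundary of the half-ball. Hence $D$ is connected and has $C^\infty$ boundary. The removed balls have radii $\rho_p\asymp\rho/N$, which are much smaller than their mutual distances. The map $(z,x)\mapsto(|z|,x)$ is $1$-Lipschitz, and it is isometric on each half-space $\{(r\omega,x):r\ge0\}$. It follows that $\overline D$ and $D^c$ are unions of closed balls of radius $\min_p\rho_p\ge cN^{-8m-3}$. This is (D1). Finally,
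\[
\dist(X,D^c)=\Big(\min\Big\{1-|X|,\ \min_p\big(|(|z|,x)-p|-\rho_p\big)\Big\}\Big)_+ .
\]
Replace each Euclidean norm by the network of Lemma \ref{lem:norm} with accuracy $\delta/10$. The error is at most $\delta$ for $|X|\le2$, and both expressions vanish for $|X|>2$. This gives (D2) and completes the proof. \qed

\section{Large solutions of the Fractional Dirichlet problem: the convex case}\label{Sect:6}

In this section $\alpha=2m$ with $m$ an integer, and $k=1$.

\begin{prop}\label{prop:convex}
Let $\alpha$ and $q_0$ be as in (i) or (ii) of Theorem \ref{Main2}. Then Assumptions \ref{ass:amp} hold for some $c_0,B_0>0$, with convex domains $\Omega_N^{(n)}$.
\end{prop}

\subsection{Zeros of a Hankel determinant}
Define the entire function
\[
\Delta_m(\zeta)=\det\Big[\int_{-1}^1x^{i+j}e^{\zeta x}\,dx\Big]_{i,j=0}^{m-1}.
\]

\begin{lem}\label{lem:zeros}
The function $\Delta_4$ has a zero with $|\arg\zeta|<\pi/4$. For every $\phi_0\in(0,\pi/2)$ and all sufficiently large $m$, the function $\Delta_m$ has a zero with $|\arg\zeta|<\phi_0$.
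\end{lem}

\begin{proof}
Write $\mathsf S=\sinh\zeta$ and $\mathsf C=\cosh\zeta$. We have $\Delta_0=1$, $\Delta_1=2\mathsf S/\zeta$, and Sylvester's identity $\Delta_{m+1}\Delta_{m-1}=\Delta_m\Delta_m''-(\Delta_m')^2$. Up to nonzero constant factors this gives
\begin{gather*}
\zeta^4\Delta_2=\mathsf S^2-\zeta^2,\qquad \zeta^9\Delta_3=\mathsf S^3-(\zeta^4+3\zeta^2)\mathsf S+2\zeta^3\mathsf C,\\
\zeta^{16}\Delta_4=(3\mathsf S^2-3\zeta^2-\zeta^4)^2-\big((2\zeta^3+6\zeta)\mathsf S-6\zeta^2\mathsf C\big)^2 .
\end{gather*}
The sum of the two expressions that are squared equals $e^\zeta\big(\frac34e^\zeta+(\zeta-1)^3+\mathcal E(\zeta)\big)$, where
\[
\mathcal E(\zeta)=1-e^{-\zeta}\big(\zeta^4+3\zeta^2+\tfrac32\big)-e^{-2\zeta}(\zeta^3+3\zeta^2+3\zeta)+\tfrac34e^{-3\zeta}.
\]
Let $\zeta_0=6.5+5.5i$. On the disc $|\zeta-\zeta_0|\le1/2$ we have $\Re\zeta\ge6$, $|\zeta|\le9.02$ and $|\zeta-1|\ge7.27$. So $|\mathcal E|\le19\le0.05|\zeta-1|^3$ there. Consider the map
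\[
\zeta\mapsto\log\tfrac43+i\pi+3\log(\zeta-1)+\log\Big(1+\frac{\mathcal E(\zeta)}{(\zeta-1)^3}\Big).
\]
At $\zeta_0$ its first three terms add up to $6.441\ldots+7\pi i/4$, which is within $0.06$ of $\zeta_0$. On the disc the third term differs from its value at $\zeta_0$ by at most $0.21$, and the last term has modulus at most $0.06$. So the map sends the disc into itself and has a fixed point. This point is a zero of $\Delta_4$, and it satisfies $0<\Im\zeta<\Re\zeta$.

\medskip

For the second statement, Heine's formula reads
\[
\Delta_m(\zeta)=\frac1{m!}\int_{[-1,1]^m}e^{\zeta\sum_i x_i}\prod_{i<j}(x_i-x_j)^2\,dx .
\]
It shows that
\[
h_m(\zeta)=\Re\zeta-m^{-2}\log|\Delta_m(m\zeta)/\Delta_m(0)|
\]
is nonnegative for $\Re\zeta>0$. For real $\zeta$ we use the classical limit (see \cite{BL} and \cite[Chapter III]{ST})
\[
\lim_{m\to\infty}m^{-2}\log\Delta_m(m\zeta)=\max_\mu\Big\{\iint\log|x-x'|\,d\mu\,d\mu+\zeta\int x\,d\mu\Big\},
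\]
where $\mu$ ranges over the probability measures on $[-1,1]$. In terms of the Chebyshev polynomials $\mathsf T_j$, the double integral equals $-\log2-\sum_{j\ge1}\frac2j(\int \mathsf T_j\,d\mu)^2$. For $|\zeta|\le2$ the maximum is therefore $\zeta^2/8-\log2$. It is attained at the density $(1+\zeta x/2)/(\pi\sqrt{1-x^2})$. Thus $h_m(\zeta)\to\zeta-\zeta^2/8$ on $(0,2)$.

Suppose that infinitely many $\Delta_m$ have no zero in the sector $|\arg\zeta|<\phi_0$. The corresponding $h_m$ are nonnegative and harmonic there. By Harnack's principle, a subsequence converges locally uniformly to a nonnegative harmonic function. The limit is real analytic on $(0,\infty)$, so it equals $\zeta-\zeta^2/8$ on the whole half-line. This is negative for $\zeta>8$, a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{prop:convex}}
Fix a zero $\zeta=|\zeta|e^{i\phi}$ of $\Delta_m$ with $|\phi|<\pi/4$. Constants may now depend on $\zeta$ and $q_0$.

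\medskip
\noindent{\bf Step 1. A mode of the interval.} Since $\Delta_m(\zeta)=0$, there is a polynomial $P\ne0$ of degree less than $m$ with $\int_{-1}^1x^jP(x)e^{\zeta x}dx=0$ for $0\le j<m$. The $m$-fold primitive of $Pe^{\zeta x}$, taken from $-1$, then vanishes to order $m$ at both $\pm1$. Let $w$ be this primitive multiplied by $e^{-\zeta x/2}$. Then $(\partial_x+\zeta/2)^mw=Pe^{\zeta x/2}$, and so
\[
(\zeta^2/4-\partial_x^2)^mw=0\ \text{ on }\R,\qquad w^{(j)}(\pm1)=0\ \ (0\le j<m),\qquad w\not\equiv0 .
\]

\medskip
\noindent{\bf Step 2. The domain and the solution.} Let $\nu=N/2-1$, and let $j_1<j_2<\dots$ be the positive zeros of the Bessel function $J_\nu$. Put
\[
\JJ(y)=\Gamma(\nu+1)(2/y)^\nu J_\nu(y)=\prod_{l\ge1}(1-y^2/j_l^2).
\]
Let $\beta\in(0,2]$ be a constant, to be chosen below. Set
\[
\mu=\beta\nu,\qquad \varpi=\frac{|\zeta|}{2\mu},\qquad R=1-\varpi,\qquad \Omega_N=\{(r,x):r\ge0,\ |((r-R)_+,x)|<\varpi\}.
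\]
Then $\Omega_N^{(n)}$ is the $\varpi$-neighbourhood of a flat disc. It is convex, and $\varpi\asymp1/N$. The distance to its complement is $(\varpi-|((|z|-R)_+,x)|)_+$. So (A1) follows from Lemma \ref{lem:norm}.

On $\R^N$ the function $\JJ(\mu e^{i\phi}|z|)$ is an eigenfunction of $-\Delta$ with eigenvalue $\mu^2e^{2i\phi}$. By Step 1, $\JJ(\mu e^{i\phi}r)\,w(x/\varpi)$ is therefore annihilated by $(-\Delta)^m$. Let $\chi_N(r)$ be a smooth cutoff that equals $1$ for $r\le R-2/N$ and $0$ for $r\ge R-1/N$, with $|\chi_N^{(j)}|\le C_jN^j$. Let $\chi_0\in C_c^\infty(\R)$ equal $1$ on $[-1,1]$. Define
\[
\mathcal U=\chi_N(r)\,\JJ(\mu e^{i\phi}r)\,w(x/\varpi),\qquad \mathcal F=\chi_0(x/\varpi)\,(-\Delta)^m\mathcal U .
\]
The function $\mathcal U$ vanishes to order $m$ on the flat faces of $\Omega_N^{(N)}$, and it vanishes identically near the rim. Its restriction to $\Omega_N^{(N)}$ is thus the solution of \eqref{eq:P} with the complex source $\mathcal F$. This source is supported in $R-2/N\le r\le R-1/N$. By Cauchy's estimates for $\JJ$,
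\[
|\mathcal F|+|\nabla\mathcal F|\le N^{C}\mathsf M,\qquad \mathsf M=\max\{|\JJ(y)|:|y-\mu e^{i\phi}|\le|\zeta|+4\}.
\]
Divide $\mathcal U$ and $\mathcal F$ by $N^C\mathsf M$. Take their real or their imaginary parts, whichever gives the larger integral in (A3). Then (A2) holds. Polynomial factors in $N$ are negligible, so (A3) will follow from
\begin{equation}\label{eq:goal}
\int_0^{1/2}\Big(\frac{|\JJ(\mu e^{i\phi}r)|}{\mathsf M}\Big)^{q_0}r^{(1+c_0)N}\,dr\ge e^{2c_0N}\qquad\text{for large }N .
\end{equation}
We use the following standard facts, valid for $\nu\ge1$ \cite{Wat}:
\begin{gather*}
j_1>\nu,\qquad \sum_lj_l^{-2}=\frac1{4(\nu+1)},\qquad \sum_lj_l^{-4}=\frac1{16(\nu+1)^2(\nu+2)},\\
J_\nu(\nu)\ge c\nu^{-1/3},\qquad |J_\nu(y)|\le2e^{|\Im y|}\quad\text{for }\Re y>0 .
\end{gather*}
The last one is immediate from Schl\"afli's integral.

\medskip
\noindent{\bf Step 3. Case (i).} Let $m=4$, take $\zeta$ from Lemma \ref{lem:zeros}, and let $\beta^2=\cos2\phi\in(0,1]$. Apply the inequality $\log|1-t|\le-\Re t+|t|^2/2$ to each factor of $\JJ$. This gives
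\[
\log\mathsf M\le-\frac{\beta^4\nu}4+\frac{\beta^4\nu}{32}+C\le-\frac{\beta^4\nu}5+C .
\]
If $r\le\beta/2$ and $y=\mu e^{i\phi}r$, then $|y|\le\beta^2\nu/2\le j_1/2$. Hence
\[
\log|\JJ(y)|\ge-2|y|^2\sum_lj_l^{-2}\ge-\beta^4\nu/8 .
\]
The quotient in \eqref{eq:goal} is thus at least $ce^{3\beta^4\nu/40}$ on $[0,\beta/2]$. So \eqref{eq:goal} holds with $c_0=1$ when $q_0$ is large enough.

\medskip
\noindent{\bf Step 4. Case (ii).} Take $\beta=2$. The bound on $J_\nu$ gives
\[
\mathsf M\le C\,\Gamma(\nu+1)\,\nu^{-\nu}e^{2\nu|\phi|}.
\]
If $r\le1/2$ and $y=\mu e^{i\phi}r$, then $|y|\le\nu<j_1$. The product formula gives
\[
|\JJ(y)|\ge\JJ(|y|)\ge\JJ(\nu)\ge c\,\Gamma(\nu+1)(2/\nu)^\nu\nu^{-1/3}.
\]
Therefore \eqref{eq:goal} holds if
\[
\frac{q_0}2\big(\log2-2|\phi|\big)-(1+c_0)\log2>2c_0 .
\]
Since $q_0>2$, this is true when $c_0$ and $|\phi|$ are small in terms of $q_0$. By Lemma \ref{lem:zeros}, such a zero exists for every large $m$. \qed

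\section{Approximation of solutions using DNNs: the orders up to two}\label{Sect:7}

\begin{prop}\label{prop:upper}
Let $0<\alpha\le2$ and let $(D,f)$ be $B$-admissible. For every $\epsilon\in(0,1)$ there is a DNN $\Psi$ with $\|u-\Rz(\Psi)\|_{\infty,D}\le\epsilon$. Its size is bounded by a polynomial in $d$ and $1/\epsilon$ that depends only on $\alpha$ and $B$.
\end{prop}

\begin{proof}
Let $(X_t)$ be the L\'evy process with $\E e^{i\xi\cdot X_t}=e^{-t|\xi|^\alpha}$. Let $\sigma_x$ be the exit time of $x+X$ from $D$. Then $u(x)=\E\int_0^{\sigma_x}f(x+X_t)\,dt$ for almost every $x\in D$ \cite[Section 4.4]{FOT}. Comparison with the ball gives $\E\sigma_x\le C$ \cite{Get}. For $t,\lambda>0$ and a unit vector $e$,
\begin{equation}\label{eq:levy}
\PP\Big(\sup_{s\le t}|X_s|>\lambda\Big)\le Cd^2t\lambda^{-\alpha},\qquad \PP\Big(\sup_{s\le t}e\cdot X_s\le\lambda\Big)\le C\lambda^{\alpha/2}t^{-1/2}.
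\end{equation}
The first bound is L\'evy's maximal inequality applied to each coordinate. For the second, see \cite[Proposition VIII.2]{Ber}.

\medskip
\noindent{\bf Step 1. Exit times near the boundary.} Let $\varrho=(Bd^B)^{-1}$, and let $x\in D$ satisfy $\dist(x,D^c)\le\lambda\le\varrho$. By (D1), $D^c$ contains a closed ball of radius $\varrho$ whose centre $y$ satisfies $\varrho<|y-x|\le\varrho+\lambda$. Put $e=(y-x)/|y-x|$. If $e\cdot X_s\ge2\lambda$ and $|X_s|^2\le\varrho\lambda$, then $x+X_s$ lies in this ball. For $t=\lambda^{2\alpha/3}$, \eqref{eq:levy} thus gives $\PP(\sigma_x>t)\le Cd^2\varrho^{-1}\lambda^{\alpha/6}$. By the Markov property,
\begin{equation}\label{eq:exit}
\E\sigma_x\le t+C\,\PP(\sigma_x>t)\le Cd^2\varrho^{-1}\lambda^{\alpha/6}.
\end{equation}

\medskip
\noindent{\bf Step 2. An estimator.} Let $T\ge1$, $0<\lambda\le\varrho/2$ and $\tau>0$. Let $S$ be uniform on $[0,T]$ and independent of $X$. Extend $f$ to $\R^d$ by composing it with the projection onto $\overline\BB$. Define
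\begin{gather*}
\psi(y)=\min\{1,(\dist(y,D^c)/\lambda-1)_+\},\qquad \Xi(x)=\min_t\psi(x+X_t),\\
Z(x)=T\max\{-\Xi(x),\min\{\Xi(x),f(x+X_S)\}\},
\end{gather*}
where $t$ runs over $S$ and the multiples of $\tau$ in $[0,S]$. Let $\sigma_x'\le\sigma_x$ be the first time at which $x+X$ is within $2\lambda$ of $D^c$.

The variables $Z(x)$ and $Tf(x+X_S)\mathbf 1_{\{S<\sigma_x\}}$ agree if $S<\sigma'_x$. They also agree if $S\ge\sigma_x+\tau$ and the process stays within $\lambda$ of its exit position during $[\sigma_x,\sigma_x+\tau]$. The mean of the second variable differs from $u(x)$ by at most $\E(\sigma_x-T)_+\le C/T$. By the strong Markov property, \eqref{eq:levy} and \eqref{eq:exit},
\[
|\E Z(x)-u(x)|\le C\big(T^{-1}+d^2\varrho^{-1}\lambda^{\alpha/6}+\tau+Td^2\tau\lambda^{-\alpha}\big).
\]
Choose $T$, then $\lambda$, then $\tau$, so that this is at most $\epsilon/4$. We can do so with $T$, $1/\lambda$ and $1/\tau$ polynomial in $d$ and $1/\epsilon$.

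\medskip
\noindent{\bf Step 3. Sampling.} We combine a net with Hoeffding's inequality, as in \cite{BCLPZ}. The function $Z$ is bounded by $T$ and is $T/\lambda$-Lipschitz. The ball $\BB$ has an $\epsilon\lambda/(8T)$-net with at most $(24T/\epsilon\lambda)^d$ points. Take $\lceil CT^2\epsilon^{-2}d\log(24T/\epsilon\lambda)\rceil$ independent copies of $Z$. With positive probability their mean is within $\epsilon/4$ of $\E Z$ on the net, and hence within $\epsilon/2$ on $\BB$. Fix such a sample.

Now replace $\dist(\cdot,D^c)$ and $f$ by the networks of (D2) and (F2), with $\delta=\epsilon\lambda/(4T)$. If $x+X_S\notin D$, the corresponding copy of $Z(x)$ is zero before and after the replacement. Otherwise it changes by at most $T\delta/\lambda=\epsilon/4$. The resulting mean is realized by a DNN of polynomial size, and it is within $\epsilon$ of $u$ on $D$.
\end{proof}

\section{Proof of the Main Results}\label{Sect:8}

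\begin{proof}[Proof of Theorem \ref{Main}]
Part (1) is Proposition \ref{prop:upper}. For $\alpha>2$, Proposition \ref{prop:smooth} verifies Assumptions \ref{ass:amp} with smooth domains and with constants that depend only on $\alpha$. Proposition \ref{prop:transfer} then gives part (2). The source is a harmonic polynomial because $F_N\equiv1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main2}]
Proposition \ref{prop:convex} verifies Assumptions \ref{ass:amp} with convex domains, and Proposition \ref{prop:transfer} gives the conclusion.
\end{proof}

\end{document}
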